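# A short proof of the asymptotic minimax risk of kernel density estimators on the rotation group

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider kernel density estimators on SO(3) whose kernel does not depend on the data. Hielscher (2013) found the exact asymptotics of their minimax mean integrated squared error over Sobolev classes, together with an optimal kernel of Jackson type. We give a short proof of this theorem. The lower bound is obtained by testing the kernel on the densities $1+a\cos \ell\omega$, where $\omega$ is the rotation angle, and summing one quadratic inequality. It covers every Sobolev order $s>0$, every radius, and all square integrable kernels, zonal or not. The same inequality gives the constants for bandlimited densities and for densities whose Fourier coefficients decay polynomially with order $s>\frac12$.

*AMS subject classification:* 62G07, 62C20.

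*Keywords:* Kernel density estimation, minimax risk, rotation group, characters.

## 1. Introduction

Samples of rotations occur, for instance, as crystal orientations measured in a polycrystalline specimen. Their density is commonly estimated by kernel smoothing, which raises the question of how small the error can be made by the choice of the kernel.

Let $\lambda$ be the Haar probability measure on SO(3), and let $X_1,\dots,X_N$ be independent random rotations with common density $f\in L^2(\mathrm{SO}(3))$. All functions are real valued. A *kernel function* $\psi\in L^2(\mathrm{SO}(3))$ defines the *kernel density estimator* and its *mean integrated squared error*,

$$
f^*_\psi(x)=\frac1N\sum_{n=1}^N\psi(X_n^{-1}x),\qquad \mathrm{MISE}(f^*_\psi)=\mathbb E\|f-f^*_\psi\|_2^2 .
$$

For a class $\mathcal F$ of densities we study the minimax risk of these estimators,

$$
R_N(\mathcal F)=\inf_{\psi\in L^2(\mathrm{SO}(3))}\ \sup_{f\in\mathcal F}\ \mathrm{MISE}(f^*_\psi). \tag{1}
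$$

The kernel may depend on $N$ and $\mathcal F$, but not on the sample. It is called *asymptotically optimal* if its maximal MISE over $\mathcal F$ is $(1+o(1))R_N(\mathcal F)$.

Optimizing a kernel frequency by frequency goes back to Watson and Leadbetter [13]. Exact minimax constants over ellipsoids were found by Pinsker [10] for Gaussian noise, and in [2,11,1,3] for densities of one real variable. The lower bounds in these works apply to all estimators and are correspondingly more involved. Those in [11,1], for example, use a least favorable prior and the van Trees inequality. For estimation on manifolds see [5,7,8], and for wavelet estimators on SO(3) see [9].

The risk (1) was studied by Hielscher [6]. His main result [6, Theorem 5] concerns the class $\mathcal F^2_{s,S}$ of densities whose Sobolev seminorm of order $s>0$ is less than $S$, cf. (A.4). It states that, for sufficiently small $S>0$,

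$$
\lim_{N\to\infty}R_N(\mathcal F^2_{s,S})\,N^{\frac{2s}{2s+3}}
=\left(\Big(\frac{2s}3\Big)^{-\frac{2s}{2s+3}}+\Big(\frac{2s}3\Big)^{\frac{3}{2s+3}}\right)C^{\frac{2s}{2s+3}}S^{\frac6{2s+3}}, \tag{2}
$$

where

$$
C=\frac43-\frac8{s+3}+\frac4{2s+3}=\frac{8s^2}{3(s+3)(2s+3)},
$$

and that a Jackson type kernel is asymptotically optimal. In Theorem 5 we give a simpler proof, valid for all $s>0$ and all $S>0$.

The difficulty lies in the lower bound. The proof in [6] starts from a zonal kernel, that is, a function of the rotation angle, with Chebyshev coefficients in $[0,1]$. It locates the degree at which this kernel has the worst bias and builds from it a comparison kernel with its own bandwidth. It then compares the two kernels coefficientwise, tests with a Wigner function, and minimizes over the bandwidth.

Two further arguments would be needed to obtain (2) as stated along this route. One is the reduction of an arbitrary kernel to the special form above. The other concerns $s<\frac12$. The test function of odd degree $\ell$ in [6] has minimum $1-S\sqrt{2\ell+1}\,(\ell(\ell+1))^{-s/2}$, so for large $\ell$ it is not a density, however small $S$ is.

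Our proof needs none of these steps. The difference of two consecutive characters of SO(3) is $2\cos\ell\omega$, which is bounded independently of $\ell$. It therefore gives admissible test densities for every $s>0$. Convolution with an arbitrary kernel splits such a cosine into a part that is kept, which costs variance, and a part that is lost, which costs bias. Summing one quadratic inequality for this splitting gives the constant in (2).

The upper bound is the standard one, also used in [6]. The quadratic inequality and the weights with which we sum it come from Pinsker's computation of the linear minimax risk, cf. [10] and [12, Chapter 3]. That computation has no nonnegativity constraint, and we do not invoke its result. Our contribution is to apply the inequality to the cosines, which deals with nonnegativity and with arbitrary kernels at the same time.

The same inequality yields the two companion results of [6], for bandlimited densities (Theorem 4) and for polynomially decaying Fourier coefficients of order $s>\frac12$ (Theorem 6). All three theorems carry the same numbers as in [6]. We do not treat the results of [6] on nonnegative kernels or on general estimators.

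Section 2 contains the results and the complete proof of (2). Appendix A states the textbook facts on SO(3) that we use and defines the smoothness classes. Appendix B contains the proof of Theorem 6.

## 2. Minimax bounds for kernel density estimators

### 2.1. Representations of the MISE

We write $\chi_\ell$ for the character of degree $\ell$ and $P_\ell$ for the orthogonal projection onto the harmonic space $\mathrm{Harm}_\ell$, cf. Appendix A.1. We begin with the usual splitting into bias and variance.

**Lemma 1.** *For every density $f\in L^2(\mathrm{SO}(3))$ and every $\psi\in L^2(\mathrm{SO}(3))$,*

$$
\mathrm{MISE}(f^*_\psi)=\|f-f*\psi\|_2^2+\frac1N\big(\|\psi\|_2^2-\|f*\psi\|_2^2\big).
$$

**Proof.** The estimator is the average of the $N$ independent random vectors $\psi(X_n^{-1}\,\cdot\,)$ in $L^2(\mathrm{SO}(3))$. Each has mean $f*\psi$ and, by the invariance of $\lambda$, norm $\|\psi\|_2$. □

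This formula separates by degrees as soon as one of $\psi$ and $f$ is zonal. We use zonal kernels for upper bounds and zonal densities for lower bounds.

**Lemma 2.** *Let $f$ and $\psi$ be as in Lemma 1. If $\psi=\sum_{\ell\ge0}(2\ell+1)h_\ell\chi_\ell$ with $h_0=1$, then*

$$
\mathrm{MISE}(f^*_\psi)\le\sum_{\ell\ge1}\Big((1-h_\ell)^2\|P_\ell f\|_2^2+\frac{(2\ell+1)^2}{N}h_\ell^2\Big). \tag{3}
$$

*If $f=\sum_{k\ge0}a_k\chi_k$ and $\psi$ is arbitrary, then*

$$
\mathrm{MISE}(f^*_\psi)=\sum_{k\ge0}\Big(a_k^2\|\chi_k-\chi_k*\psi\|_2^2+\frac{(2k+1)^2-a_k^2}{N}\|\chi_k*\psi\|_2^2\Big). \tag{4}
$$

**Proof.** We apply Lemma 1. In the first case $f*\psi=\sum h_\ell P_\ell f$ by (A.2). In particular $\|f*\psi\|_2^2\ge1$, which cancels the term $\ell=0$ of $\|\psi\|_2^2=\sum(2\ell+1)^2h_\ell^2$. In the second case $f*\psi=\sum a_k\,\chi_k*\psi$ with $\chi_k*\psi\in\mathrm{Harm}_k$, so (4) follows from orthogonality and (A.3). □

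All our lower bounds come from completing a square.

**Lemma 3.** *Let $g,u\in L^2(\mathrm{SO}(3))$ with $\|g\|_2=1$, and let $\alpha\ge0$, $\beta>0$. Then*

$$
\alpha\|g-u\|_2^2+\beta\|u\|_2^2\ge\frac{\alpha\beta}{\alpha+\beta}.
$$

**Proof.** The difference of the two sides is $(\alpha+\beta)\big\|u-\frac{\alpha}{\alpha+\beta}g\big\|_2^2$. □

### 2.2. Optimal kernel functions and exact constants

We write $A\sim B$ if $A/B\to1$ as $N\to\infty$. The easiest case is the class $\mathcal F_L$ of densities with bandwidth $L$.

**Theorem 4.** *For every integer $L\ge1$ the Dirichlet kernel $\sum_{\ell=0}^L(2\ell+1)\chi_\ell$ is asymptotically optimal for $\mathcal F_L$, and*

$$
\lim_{N\to\infty}R_N(\mathcal F_L)\,N=\sum_{\ell=1}^L(2\ell+1)^2=\frac{(L+1)(2L+1)(2L+3)-3}{3}.
$$

**Proof.** The upper bound is (3). For small $\varepsilon>0$ the function $1+\varepsilon\sum_{\ell=1}^L\chi_\ell$ belongs to $\mathcal F_L$. With $v_\ell=(2\ell+1)^2-\varepsilon^2$, formula (4) and Lemma 3 give

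$$
R_N(\mathcal F_L)\,N\ge\sum_{\ell=1}^L\frac{N\varepsilon^2v_\ell}{N\varepsilon^2+v_\ell}.
$$

Let first $N\to\infty$ and then $\varepsilon\to0$. □

We now turn to the main theorem. For real $\ell\ge0$ we denote the Sobolev weight by $w_\ell=(\ell(\ell+1))^{s/2}$.

**Theorem 5.** *Let $s>0$ and $S>0$. Then (2) holds, and the Jackson type kernel*

$$
\psi^{\mathrm J}_{L,s}=\sum_{0\le\ell<L}(2\ell+1)\Big(1-\frac{w_\ell}{w_L}\Big)\chi_\ell,\qquad L=\Big(\frac{2s}{3}\,\frac{NS^2}{C}\Big)^{\frac1{2s+3}},
$$

*is asymptotically optimal for $\mathcal F^2_{s,S}$.*

**Proof.** Put $r_N=S^2L^{-2s}+CL^3/N$. Inserting the value of $L$ shows that (2) is the assertion $R_N(\mathcal F^2_{s,S})\sim r_N$.

For $\ell<L$ let $t_\ell=w_\ell/w_L$, so that $\ell/L\le t_\ell^{1/s}\le(\ell+1)/L$. Convergence of Riemann sums and the choice of $L$ give

$$
\begin{aligned}
\sum_{\ell<L}4\ell^2(1-t_\ell)^2&\sim4L^3\int_0^1u^2(1-u^s)^2\,\mathrm du=CL^3,\\
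\sum_{\ell<L}4\ell^2\,t_\ell(1-t_\ell)&\sim4L^3\int_0^1u^{2+s}(1-u^s)\,\mathrm du=\frac{3C}{2s}L^3=NS^2L^{-2s}.
\end{aligned} \tag{5}
$$

Adding the two lines gives $\sum_{\ell<L}4\ell^2(1-t_\ell)\sim Nr_N$. Replacing $4\ell^2$ by $4\ell^2+O(\ell)$, or omitting a fixed number of terms, changes these sums only by $O(L^2)$.

*Upper bound.* The coefficients $h_\ell$ of $\psi^{\mathrm J}_{L,s}$ satisfy $0\le1-h_\ell\le w_\ell/w_L$ for all $\ell$. By (3) and (5), its maximal MISE over $\mathcal F^2_{s,S}$ is at most

$$
\frac{S^2}{w_L^2}+\frac1N\sum_{1\le\ell<L}(2\ell+1)^2(1-t_\ell)^2\sim r_N .
$$

*Lower bound.* By (A.1), the functions

$$
g_\ell=\frac{\chi_\ell-\chi_{\ell-1}}{\sqrt2}=\sqrt2\cos\ell\omega,\qquad \ell\ge2,
$$

have norm one and integral zero. Fix $\ell_0\ge2$ with $w_{\ell_0}\ge\sqrt2S$. For $\ell\ge\ell_0$ the function $f_\ell=1+Sg_\ell/w_\ell$ is nonnegative, and $\|f_\ell\|_{2,s}<S$ because $w_{\ell-1}<w_\ell$. Hence $f_\ell\in\mathcal F^2_{s,S}$.

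Let $\psi\in L^2(\mathrm{SO}(3))$ be arbitrary, and let $R$ be its maximal MISE over $\mathcal F^2_{s,S}$, which we may assume finite. Put

$$
V=\frac1N\sum_{k\ge1}4k^2\|\chi_k*\psi\|_2^2=\frac1N\sum_{\ell\ge2}4\ell(\ell-1)\|g_\ell*\psi\|_2^2 .
$$

The two sums agree because $2\|g_\ell*\psi\|_2^2=\|\chi_\ell*\psi\|_2^2+\|\chi_{\ell-1}*\psi\|_2^2$. The coefficients $a_k$ of $f_\ell$ satisfy $a_k^2\le1$, so (4) gives

$$
\frac{S^2}{w_\ell^2}\|g_\ell-g_\ell*\psi\|_2^2+V\le R,\qquad\ell\ge\ell_0. \tag{6}
$$

In particular $0\le V\le R$. For $\ell_0\le\ell<L$, Lemma 3 with $\alpha=1-t_\ell$ and $\beta=t_\ell$, followed by (6), yields

$$
\begin{aligned}
1-t_\ell&\le\|g_\ell*\psi\|_2^2+\frac{1-t_\ell}{t_\ell}\|g_\ell-g_\ell*\psi\|_2^2\\
&\le\|g_\ell*\psi\|_2^2+t_\ell(1-t_\ell)\frac{w_L^2}{S^2}(R-V).
\end{aligned}
$$

Multiply by $4\ell(\ell-1)/N$ and sum over $\ell_0\le\ell<L$. By (5) and $w_L^2\sim L^{2s}$,

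$$
(1+o(1))\,r_N\le V+(1+o(1))(R-V)\le(1+o(1))\,R .
$$

The terms $o(1)$ do not depend on $\psi$, so taking the infimum over $\psi$ completes the proof. □

For the class $\mathcal F^\infty_{s,S}$ of densities with polynomially decaying Fourier coefficients, cf. (A.5), all degrees can be tested with one density.

**Theorem 6.** *Let $s>\frac12$ and $S>0$. Then the kernel*

$$
\sum_{\ell\ge0}(2\ell+1)\frac{NS^2}{NS^2+(2\ell+1)^2w_\ell^2}\,\chi_\ell
$$

*is asymptotically optimal for $\mathcal F^\infty_{s,S}$, and*

$$
\lim_{N\to\infty}R_N(\mathcal F^\infty_{s,S})\,N^{\frac{2s-1}{2s+2}}=\frac{2^{\frac{s-2}{s+1}}\,\pi}{(s+1)\sin\frac{3\pi}{2s+2}}\,S^{\frac{6}{2s+2}} .
$$

**Proof.** The proof is given in Appendix B. □

The statement of [6, Theorem 6] has the exponent $\frac2{2s+2}$ on $S$. This is a misprint, and the computation in [6, Appendix B] also arrives at $\frac6{2s+2}$.

The three optimal kernels are zonal and have integral one. Theorems 4–6 therefore remain true if the infimum in (1) is restricted to kernels with either or both of these properties.

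## Appendix A. Harmonic analysis on SO(3)

### A.1. Characters and projections

Let $\omega=\omega(x)\in[0,\pi]$ be the rotation angle of $x\in\mathrm{SO}(3)$. Convolution is defined by

$$
f*\psi(x)=\int_{\mathrm{SO}(3)}f(y)\,\psi(y^{-1}x)\,\mathrm d\lambda(y).
$$

Since $\|f*\psi\|_2\le\|f\|_2\|\psi\|_2$, series that converge in $L^2$ may be convolved termwise.

We use the Peter–Weyl theorem for SO(3) in the following form, cf. [4, Chapter 5]. The space $L^2(\mathrm{SO}(3))$ is the orthogonal sum of the spaces $\mathrm{Harm}_\ell$, $\ell\ge0$, associated with the irreducible representations of dimension $2\ell+1$. The space $\mathrm{Harm}_0$ consists of the constants. The character

$$
\chi_\ell=1+2\sum_{k=1}^\ell\cos k\omega=\frac{\sin(\ell+\frac12)\omega}{\sin\frac\omega2} \tag{A.1}
$$

is a unit vector in $\mathrm{Harm}_\ell$, and the orthogonal projection onto $\mathrm{Harm}_\ell$ is

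$$
P_\ell f=(2\ell+1)\,\chi_\ell*f=(2\ell+1)\,f*\chi_\ell . \tag{A.2}
$$

Thus every $\psi\in L^2(\mathrm{SO}(3))$ satisfies

$$
\|\psi\|_2^2=\sum_{\ell\ge0}(2\ell+1)^2\|\chi_\ell*\psi\|_2^2 . \tag{A.3}
$$

### A.2. Zonal densities

The following lemma is needed only for Theorem 6. Its proof is the classical summation by parts against Fejér's kernel, cf. [14, Chapters III and V].

**Lemma 7.** *If $1=a_0\ge a_1\ge\dots\ge0$ and $\sum a_\ell^2<\infty$, then $\sum_{\ell\ge0}a_\ell\chi_\ell$ is a probability density in $L^2(\mathrm{SO}(3))$.*

**Proof.** By (A.1) we have $2\sin^2(\omega/2)\,\chi_\ell=\cos\ell\omega-\cos(\ell+1)\omega$. Telescoping shows that $F_n=\sum_{\ell\le n}\chi_\ell\ge0$. Hence

$$
\sum_{\ell\le n}a_\ell\chi_\ell=a_nF_n+\sum_{\ell<n}(a_\ell-a_{\ell+1})F_\ell
$$

is nonnegative, and its integral is $a_0=1$. Both properties pass to the limit in $L^2$. □

### A.3. Smoothness classes

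Let $\mathcal D$ be the set of probability densities in $L^2(\mathrm{SO}(3))$. The bandlimited class is $\mathcal F_L=\{f\in\mathcal D: P_\ell f=0\text{ for all }\ell>L\}$. With $w_\ell=(\ell(\ell+1))^{s/2}$, the other two classes are

$$
\mathcal F^2_{s,S}=\{f\in\mathcal D:\|f\|_{2,s}<S\},\qquad\|f\|_{2,s}^2=\sum_{\ell\ge1}w_\ell^2\|P_\ell f\|_2^2, \tag{A.4}
$$

$$
\mathcal F^\infty_{s,S}=\Big\{f\in\mathcal D:\sup_{\ell\ge1}w_\ell\|P_\ell f\|_2<S\Big\}. \tag{A.5}
$$

These are the classes of [6], where $\|P_\ell f\|_2^2$ is written as $\sum_{k,k'}|\hat f(\ell,k,k')|^2$.

## Appendix B. Proof of Theorem 6

By (3) and $\|P_\ell f\|_2\le S/w_\ell$, the maximal MISE of the stated kernel over $\mathcal F^\infty_{s,S}$ is at most

$$
\sum_{\ell\ge1}\frac{S^2(2\ell+1)^2}{NS^2+(2\ell+1)^2w_\ell^2}. \tag{B.1}
$$

For the lower bound fix $0<\sigma<S$, and put $a_0=1$ and $a_\ell=\min\{1,\sigma/w_\ell\}$ for $\ell\ge1$. Since $s>\frac12$, Lemma 7 shows that $\sum a_\ell\chi_\ell\in\mathcal F^\infty_{s,S}$. Choose $\ell_0\ge1$ with $w_{\ell_0}\ge\sigma$, and let $v_\ell=(2\ell+1)^2-a_\ell^2$. Then (4) and Lemma 3 give

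$$
R_N(\mathcal F^\infty_{s,S})\ge\Sigma_N:=\sum_{\ell\ge\ell_0}\frac{\sigma^2v_\ell}{N\sigma^2+v_\ell w_\ell^2}. \tag{B.2}
$$

To evaluate this sum, define $T$ by $4T^{2s+2}=N\sigma^2$. Writing $\ell=\lceil Tu\rceil$, we have

$$
\frac{N\Sigma_N}{T^3}=\int_{(\ell_0-1)/T}^\infty\frac{v_\ell/T^2}{1+v_\ell w_\ell^2/(4T^{2s+2})}\,\mathrm du .
$$

Here $0<v_\ell\le9\ell^2$ and $v_\ell/\ell^2\to4$. For $T\ge1$ the integrand is therefore at most $\min\{9(u+1)^2,\,4u^{-2s}\}$, which is integrable on $(0,\infty)$. Dominated convergence and Euler's integral

$$
\int_0^\infty\frac{u^{a-1}}{1+u^b}\,\mathrm du=\frac{\pi}{b\sin(a\pi/b)},\qquad 0<a<b,
$$

now give

$$
\Sigma_N\sim\frac{T^3}N\int_0^\infty\frac{4u^2}{1+u^{2s+2}}\,\mathrm du
=\frac{2^{\frac{s-2}{s+1}}\,\pi}{(s+1)\sin\frac{3\pi}{2s+2}}\,\sigma^{\frac6{2s+2}}N^{-\frac{2s-1}{2s+2}} .
$$

The same computation with $\sigma=S$, $\ell_0=1$ and $v_\ell=(2\ell+1)^2$ evaluates (B.1). Letting $\sigma\uparrow S$ in the resulting lower bound completes the proof. □
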